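# Uniqueness of the quantum log-likelihood ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the quantum log-likelihood ratio of Yamagata, Fujiwara and Gill is the only observable that obeys the classical change-of-measure formula, is additive over independent systems, and encodes the alternative state continuously and injectively. Near the null state the same axioms admit exactly a one-parameter family of ratios, whose range of existence we determine sharply. For ratios given by a dimension-independent formula, additivity and three scalar identities already force these conclusions. As an application, we show that the local family generates the minimal sufficient subalgebra and supplies the auxiliary observables needed for the Holevo bound.

## 1. Introduction

Suppose that a quantum system is in one of two states $\rho$ and $\sigma$, and that we want a single observable to play the part of their log-likelihood ratio. When the states commute there is nothing to choose. Otherwise there are many candidates, such as $\log\sigma-\log\rho$ and $\log(\rho^{-1/2}\sigma\rho^{-1/2})$. Do the properties for which statisticians use the likelihood ratio select one of them?

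We begin with the classical case. For positive probability vectors $p$ and $q$, the statistic $\ell=\log(q/p)$ satisfies

$$
E_q f(\ell)=E_p\,e^{\ell}f(\ell)\qquad\text{for every function } f. \tag{1.1}
$$

This identity underlies Le Cam's first and third lemmas [17]. In addition, $\ell$ is additive over independent observations, which brings in the central limit theorem. Finally, once $p$ is known, $\ell$ is a continuous one-to-one function of $q$.

Yamagata, Fujiwara and Gill [20] based a theory of quantum local asymptotic normality (QLAN) on the Hermitian solution $\mathcal L_0$ of $\sigma=e^{\mathcal L_0/2}\rho\,e^{\mathcal L_0/2}$. For faithful states it is

$$
\mathcal L_0(\sigma|\rho)=2\log\bigl(\rho^{-1/2}(\rho^{1/2}\sigma\rho^{1/2})^{1/2}\rho^{-1/2}\bigr). \tag{1.2}
$$

The operator inside the logarithm is the fidelity-optimal observable of Fuchs and Caves, whose squared eigenvalues are known to be ratios of outcome probabilities [4]. Thus $\mathcal L_0$ has all three classical properties. The choice (1.2) was motivated in [20] by quantum exponential families, as an alternative to the Connes cocycle used in [9]. It has since supported theories of contiguity [5], efficiency [6] and sufficiency [19]. These works take the definition as given.

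Existing uniqueness theorems concern other objects. Chentsov [3] characterised the Fisher metric, whereas Petz [13] found infinitely many quantum counterparts. Quantum relative entropy has been characterised in [7, 18]. Bai, Buscemi and Scarani [2] proposed the operator $\log(\sigma^{1/2}\rho^{-1}\sigma^{1/2})$, which obeys a relation like (1.1) provided that different observables are measured in the two states. Closest in form is the theory of sequential products of effects. There Liu and Wu [12] discovered the twisted products $A^{1/2+\mathrm it}BA^{1/2-\mathrm it}$, and Gudder and Latrémolière [8] gave axioms for the untwisted one. That theory assumes linearity in $B$. We assume no linearity in either state, and no unitary covariance.

Our purpose is to show that the three classical properties determine (1.2). The proof has two parts. Additivity first forces the equation

$$
\sigma=e^{(1/2+\mathrm it)L}\,\rho\,e^{(1/2-\mathrm it)L} \tag{1.3}
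$$

for a universal real constant $t$. If $t\neq0$, continuous solutions of this equation exist up to Hilbert projective distance $\pi/|t|$ and, in general, no further. Only $t=0$ survives globally. The ratios with $t\ne0$ are nevertheless useful, because they carry the information that the single observable $\mathcal L_0$ misses.

Section 2 states the uniqueness and classification theorems. Section 3 applies the twisted ratios to sufficiency and QLAN, and Section 4 lists open questions. Proofs are given in Appendix A.

The work has some limits. All Hilbert spaces are finite dimensional, and states are faithful except in Remark 2.4. Without analyticity, our local classification covers only half of the radius on which the axioms are imposed. The sufficiency theorem is proved only in a neighbourhood of the reference state.

## 2. Main results

### 2.1. Likelihood rules

We work on the spaces $\mathbb C^D$, $D\geq1$, with the Kronecker tensor product. The Pauli matrices are $P_1,P_2,P_3$. For positive definite $\rho$ and $\sigma$, let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\rho^{-1/2}\sigma\rho^{-1/2}$. The Hilbert projective distance is

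$$
\delta(\rho,\sigma):=\log(\lambda_{\max}/\lambda_{\min}).
$$

It satisfies the triangle inequality, is additive under tensor products, and is unchanged when both arguments are transformed by $A\mapsto NAN^*$ with $N$ invertible. The set $B_\rho(r)$ of faithful states $\sigma$ with $\delta(\rho,\sigma)<r$ is open and convex. Closed balls of finite radius are compact.

**Definition 2.1.** Let $0<r\le\infty$. A *likelihood rule of radius $r$* assigns a Hermitian matrix $\mathcal L(\sigma|\rho)$ to every pair of faithful states with $\delta(\rho,\sigma)<r$, in every dimension, so that:

(i) *(Change of measure)* For $L=\mathcal L(\sigma|\rho)$ and every function $f$,
$$\operatorname{Tr}\sigma f(L)=\operatorname{Tr}\rho\,e^{L}f(L).$$

(ii) *(Additivity)* Whenever the left-hand side is defined,
$$\mathcal L(\sigma\otimes\sigma'|\rho\otimes\rho')=\mathcal L(\sigma|\rho)\otimes I+I\otimes\mathcal L(\sigma'|\rho').$$

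(iii) *(Regularity)* For each $\rho$, the map $\sigma\mapsto\mathcal L(\sigma|\rho)$ is continuous and one-to-one.

Condition (i) says that the reading obtained by measuring $L$ is its own classical log-likelihood ratio.

**Theorem 2.2 (Uniqueness).** *The only likelihood rule of infinite radius is $\mathcal L_0$.*

In particular, the axioms imply unitary covariance, agreement with the classical ratio on commuting states, and the antisymmetry $\mathcal L(\rho|\sigma)=-\mathcal L(\sigma|\rho)$. They also single out the fidelity $\operatorname{Tr}\rho\,e^{\mathcal L/2}$ and the symmetric logarithmic derivative (SLD), although they involve neither optimisation nor monotonicity.

**Example 2.3.** None of the three conditions can be omitted. The assignment $\mathcal L=0$ satisfies (i) and (ii), and $\log\sigma-\log\rho$ satisfies (ii) and (iii). Conditions (i) and (iii) hold for $2\log R$, where $R$ is the unique positive definite solution of

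$$
\sigma=R\rho R+\mathrm i[\rho,R]. \tag{2.1}
$$

This differs from $\mathcal L_0$ whenever $\rho$ and $\sigma$ do not commute.

**Remark 2.4.** The proof also characterises the defining equation of [20] for states that need not be faithful. Call a Hermitian matrix $L$ *exact* for $(\rho,\sigma)$ if $\operatorname{Tr}\sigma A=\operatorname{Tr}\rho\,e^LA$ for every $A$ commuting with $L$. Then $\sigma=e^{L/2}\rho\,e^{L/2}$ if and only if $L\otimes I+I\otimes\mathcal L_0(\sigma'|\rho')$ is exact for $(\rho\otimes\rho',\sigma\otimes\sigma')$ for every pair of faithful qubit states $\rho',\sigma'$.

### 2.2. Twisted likelihood ratios

For the i.i.d. theory, a likelihood ratio is needed only between nearby one-copy states. We therefore turn to rules of finite radius, with the convention $\pi/\infty=0$.

**Proposition 2.5.** *Let $t\in\mathbb R$.*

(a) *If $\rho,\sigma$ are positive definite and $|t|\,\delta(\rho,\sigma)<\pi$, then (1.3) has exactly one Hermitian solution $L=\mathcal L_t(\sigma|\rho)$. It is real analytic in $(t,\rho,\sigma)$.*

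(b) *If $|t|\le\pi/r$, then $\mathcal L_t$ is a likelihood rule of radius $r$.*

(c) *If $|t|>\pi/r$, there is a faithful qubit state $\rho$ for which (1.3) has no Hermitian solution depending continuously on $\sigma\in B_\rho(r)$.*

We call $\mathcal L_t$ the *twisted log-likelihood ratio*. The threshold $\pi$ does not depend on the dimension.

**Theorem 2.6 (Local classification).** *Let $\mathcal L$ be a likelihood rule of radius $r$. There is a unique real $t$, with $|t|\le2\pi/r$, such that $\mathcal L=\mathcal L_t$ on all pairs with $\delta(\rho,\sigma)<r/2$, in all dimensions. The rules of radius $r$ that are real analytic in $\sigma$ are exactly the $\mathcal L_t$ with $|t|\le\pi/r$.*

Theorem 2.2 is the case $r=\infty$.

### 2.3. Rigidity under three identities

The candidates mentioned in the Introduction are built from sums, products and functions of matrices. For such expressions, injectivity is unnecessary and almost all of condition (i) can be discarded.

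**Definition 2.7.** A *formula of radius $r$* assigns a Hermitian matrix $\mathcal L(\sigma|\rho)$ to all positive definite $\rho,\sigma$, of arbitrary traces, with $\delta(\rho,\sigma)<r$, so that:

(i) $\mathcal L$ is real analytic in $(\rho,\sigma)$;

(ii) there is a formal power series $F(x,y)$ in two noncommuting variables such that, in every dimension, $F(A,B)$ is the Taylor series of $(A,B)\mapsto\mathcal L(e^B|e^A)$ at the origin.

**Theorem 2.8.** *Let $\mathcal L$ be a formula of radius $r$. Suppose that it is additive on two identical copies, that is,*
$$\mathcal L(\sigma^{\otimes2}|\rho^{\otimes2})=\mathcal L(\sigma|\rho)\otimes I+I\otimes\mathcal L(\sigma|\rho)$$
*whenever the left-hand side is defined. Suppose also that, for three distinct real numbers $s$,*

$$
\operatorname{Tr}\sigma\,e^{-s\mathcal L(\sigma|\rho)}=\operatorname{Tr}\rho\,e^{(1-s)\mathcal L(\sigma|\rho)} \tag{2.2}
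$$

*holds throughout its domain. Then $\mathcal L=\mathcal L_t$ for some $t$ with $|t|\le\pi/r$. In particular, $\mathcal L=\mathcal L_0$ if $r=\infty$.*

For states, the cases $s=0$ and $s=1$ say that $e^{\mathcal L}$ has mean one under $\rho$ and that $e^{-\mathcal L}$ has mean one under $\sigma$. The case $s=1/2$ says that the Hellinger affinity is the same whether computed under $\rho$ or under $\sigma$.

**Example 2.9.** Two identities do not suffice. Solve

$$
\dot X=\mathrm i\,X^{1/2}[p,q]X^{1/2},\qquad p:=\log(X^{1/2}\rho X^{1/2}),\quad q:=\log(X^{-1/2}\sigma X^{-1/2}),
$$

starting from $X(0)=e^{\mathcal L_0(\sigma|\rho)}$. Then $\log X(1)$ is an additive formula of infinite radius that satisfies (2.2) for $s=0,1$ and differs from $\mathcal L_0$.

## 3. Applications to quantum statistics

For a matrix $A$, write $A^{[n]}:=\sum_{k=1}^nI^{\otimes(k-1)}\otimes A\otimes I^{\otimes(n-k)}$. The observable $\mathcal L_t(\sigma|\rho)^{[n]}$ solves (1.3) for $(\rho^{\otimes n},\sigma^{\otimes n})$, even when that pair lies beyond the threshold. We use it as the twisted ratio of $n$ copies.

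### 3.1. Minimal sufficiency

Classical likelihood ratios are minimal sufficient. This fails for $\mathcal L_0$: for two noncommuting states it generates a commutative algebra, which cannot be sufficient. Sufficiency is instead described by Connes cocycles [11], or by adding a modular closure to $\mathcal L_0$. Precisely, Yamagata [19, Theorem 4] shows that the minimal sufficient \*-subalgebra of a family of faithful states containing $\rho$ is the smallest unital \*-subalgebra that contains every $e^{\mathcal L_0(\sigma|\rho)/2}$ and is invariant under $A\mapsto\rho A\rho^{-1}$.

The twisted ratios make that closure unnecessary, and so restore the classical statement in terms of observables.

**Theorem 3.1.** *Every faithful state $\rho$ has a neighbourhood $U$ with the following property. For every family $\mathcal S\subset U$ containing $\rho$ and every $n$, the observables*

$$
\mathcal L_t(\sigma|\rho)^{[n]}\qquad(\sigma\in\mathcal S,\ |t|\le1)
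$$

*generate, with the identity, the minimal sufficient \*-subalgebra of $\{\sigma^{\otimes n};\sigma\in\mathcal S\}$.*

### 3.2. Local asymptotic normality and the Holevo bound

Let $\{\rho_\theta;\theta\in\Theta\subset\mathbb R^d\}$ be a $C^2$ model of faithful states on $\mathbb C^D$. Put $\rho=\rho_{\theta_0}$, and let $L_1,\dots,L_d$ be the SLDs at $\theta_0$. Holevo's commutation operator $\mathcal D$ [10] is defined by

$$
\mathcal D(A)\rho+\rho\,\mathcal D(A)=\mathrm i[A,\rho].
$$

It is skew-symmetric on Hermitian matrices for the inner product $\operatorname{Re}\operatorname{Tr}\rho AB$. We may therefore set

$$
L_{t,j}:=(1+2t\mathcal D)^{-1}L_j,\qquad \Delta^{(n)}_{t,j}:=n^{-1/2}L_{t,j}^{[n]},\qquad J_{t,jk}:=\operatorname{Tr}\rho L_{t,k}L_{t,j}.
$$

We sum over repeated parameter indices. The symbol $o(X^{(n)},\rho^{\otimes n})$ denotes an infinitesimal sequence in the sense of [20, Section 2.2].

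**Theorem 3.2.** (a) *Let $X^{(n)}$ be any finite list of observables $n^{-1/2}B^{[n]}$ with $\operatorname{Tr}\rho B=0$. For every $t\in\mathbb R$ and $h\in\mathbb R^d$,*

$$
\mathcal L_t(\rho_{\theta_0+h/\sqrt n}|\rho)^{[n]}=h^j\Delta^{(n)}_{t,j}-\tfrac12J_{t,jk}h^jh^k\,I+o(X^{(n)},\rho^{\otimes n}).
$$

(b) *Let $m\le D^2$ be the degree of the minimal polynomial of $\mathcal D$. For any distinct real $t_1,\dots,t_m$, the scores $L_{t_a,j}$ span the minimal $\mathcal D$-invariant extension of the SLD tangent space.*

The case $t=0$ of (a) is the expansion in [20, Theorem 2.10]. To reach the Holevo bound, the central sequence $\Delta_0^{(n)}$ is supplemented in [20, Section 3] by observables from the $\mathcal D$-invariant extension. A related extension is a hypothesis of the representation theorem in [6]. Part (b) shows that, for i.i.d. models, these observables can be taken to be central sequences of the other likelihood rules. The Gaussian model used to attain the Holevo bound is thus the joint limit of finitely many log-likelihood ratio processes.

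**Example 3.3 (Two-dimensional qubit model).** Consider the model of [20, Example 3.4],

$$
\rho_\theta=\tfrac12\bigl(I+\theta^1P_1+\theta^2P_2+z_0\sqrt{1-\|\theta\|^2}\,P_3\bigr),\qquad 0\le z_0<1.
$$

Take $\theta_0=(0,b)$ with $0<b<1$, and put $c=z_0\sqrt{1-b^2}$. The SLDs are $L_1=P_1$ and $L_2=(P_2-bI)/(1-b^2)$, and their span is not $\mathcal D$-invariant. Since $\mathcal DP_1=cP_2-bP_3$ and $\mathcal D^2P_1=-(b^2+c^2)P_1$, we have

$$
L_{t,1}=\frac{P_1-2t(cP_2-bP_3)}{1+4t^2(b^2+c^2)}.
$$

For any $t\ne0$, the three scores $L_1,L_2,L_{t,1}$ span all centred observables. One twisted ratio therefore provides the missing direction.

## 4. Concluding remarks

The log-likelihood ratio of [20] is determined by three classical requirements. Its local competitors form one real line, and taken together they are minimal sufficient near the reference state.

Several questions remain. We do not know whether Theorem 2.2 holds with additivity assumed only for identical copies, as Theorem 2.8 does. Nor do we know whether injectivity can be replaced by agreement with the classical ratio on commuting states. It would also be useful to extend Theorem 3.1 to distant states, and the uniqueness theorem to observables with continuous spectrum.

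## Appendix A. Proofs

Write $z=\frac12+\mathrm it$ and $\Phi_t(L)=e^{zL}\rho\,e^{\bar zL}$. For Hermitian $L$, let $L^\circ$ be its traceless part, and let $w(L)$ be its largest eigenvalue minus its smallest.

### A.1. Proof of Proposition 2.5 and Example 2.3

If $\Phi_t(L)=\sigma$ and $Lv=lv$, then $\langle v,\sigma v\rangle=e^l\langle v,\rho v\rangle$. Hence every Hermitian solution satisfies

$$
\operatorname{spec}L\subset[\log\lambda_{\min},\log\lambda_{\max}]. \tag{A.1}
$$

Define $\kappa(u):=2(\cosh zu-1)/u^2$ for real $u\neq0$, and $\kappa(0):=z^2$. We have $\operatorname{Im}\cosh zu=\sinh(u/2)\sin tu$ and $\operatorname{Im}z^2=t$. So for $t\neq0$ and $|tu|<\pi$, the imaginary part of $\kappa(u)$ has the sign of $t$. For $t=0$, $\kappa(u)$ is positive. In either case:

$(*)$ A nonnegative linear combination of values $\kappa(u)$ with $|tu|<\pi$ lies in $(-\infty,0]$ only if all its coefficients vanish.

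*Uniqueness in (a).* Let $L$ and $M$ be solutions, with orthonormal eigenbases $(e_j)$ and $(f_k)$ and eigenvalues $(l_j)$ and $(m_k)$. The matrix $T=e^{-zM}e^{zL}$ satisfies $T\rho T^*=\rho$, so it is similar to a unitary matrix. Therefore

$$
\operatorname{Tr}(T+T^{-1})-2D=\sum_{j,k}\kappa(l_j-m_k)\,(l_j-m_k)^2\,|\langle e_j,f_k\rangle|^2
$$

is real and nonpositive. By (A.1) and $(*)$, $\langle e_j,f_k\rangle=0$ whenever $l_j\ne m_k$. Thus $L=M$.

*Existence in (a).* We first show that the derivative of $\Phi_t$ is invertible at $L$ if $|t|w(L)<\pi$. Let a Hermitian $H$ lie in its kernel, and put

$$
Z=e^{-zL}\,\frac{d}{d\varepsilon}e^{z(L+\varepsilon H)}\Big|_{\varepsilon=0}.
$$

Then $Z\rho+\rho Z^*=0$, so $\rho^{-1/2}Z\rho^{1/2}$ is skew-Hermitian and $\operatorname{Tr}Z^2\le0$. In the eigenbasis of $L$ we have $Z_{jk}=H_{jk}(1-e^{-zu})/u$ with $u=l_j-l_k$, the quotient being $z$ at $u=0$. Hence

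$$
\operatorname{Tr}Z^2=\sum_{j,k}\kappa(l_j-l_k)|H_{jk}|^2,
$$

and $(*)$ gives $H=0$.

Now consider $\sigma_s=(1-s)\rho+s\sigma$ for $0\le s\le1$, and note that $\delta(\rho,\sigma_s)\le\delta(\rho,\sigma)$. The set of $s$ for which $\Phi_t(L)=\sigma_s$ is solvable contains $0$. It is open by the inverse function theorem and closed by (A.1), so it contains $1$. Analyticity follows from uniqueness and the implicit function theorem.

*Proof of (b).* Change of measure holds because $f(L)$ commutes with $e^{zL}$. Additivity follows from uniqueness. Continuity follows from (a), and injectivity from $\sigma=\Phi_t(\mathcal L_t(\sigma|\rho))$.

*Proof of (c).* Fix a faithful qubit state $\rho$, and put $\Psi(K)=\Phi_t(K)/\operatorname{Tr}\Phi_t(K)$ for traceless Hermitian $K$. Suppose that $L(\sigma)$ is a continuous solution on $B_\rho(r)$. Then $\sigma\mapsto L(\sigma)^\circ$ is a continuous right inverse of $\Psi$. Its image is open by invariance of domain. The image is also closed in $\Psi^{-1}(B_\rho(r))$, being the set where $L(\Psi(K))^\circ=K$, and it contains $0$ by (A.1). Consequently $\Psi$ is one-to-one on the connected component of $0$ in $\Psi^{-1}(B_\rho(r))$.

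We choose $\rho$ so that this fails. Put $a=\pi/(2|t|)$, $c=\cosh(a/2)$ and $s=\sinh(a/2)$. For small $\varphi\ge0$, define

$$
K_\pm=a(\cos\varphi\,P_3\pm\sin\varphi\,P_1),\qquad \rho\propto c\cos\varphi\,I-sP_3>0.
$$

Up to a phase, $e^{zK_\pm}$ equals $A\pm B$, where $A=sI+c\cos\varphi\,P_3$ and $B=c\sin\varphi\,P_1$. The matrix $A\rho=\rho A$ is a multiple of $P_3$, so it anticommutes with $B$. Therefore

$$
\Phi_t(K_+)-\Phi_t(K_-)=2(A\rho B+B\rho A)=0.
$$

At $\varphi=0$ all the matrices commute, and for $0\le u\le1$,

$$
\delta(\rho,\Psi(uK_\pm))=2au\le\pi/|t|<r.
$$

By continuity, the distance stays below $r$ on both segments for small $\varphi>0$. Then $K_+\ne K_-$ lie in the component of $0$ and have the same image, a contradiction. $\square$

*Verification of Example 2.3.* Let $G(R)$ be the right-hand side of (2.1). For positive definite $R_1,R_2$ and $H=R_1-R_2$,

$$
G(R_1)-G(R_2)=(R_1+\mathrm iI)\rho\,H+H\rho\,(R_2-\mathrm iI).
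$$

Both coefficient matrices have spectrum in the open right half-plane. By Sylvester's theorem, $G$ is one-to-one with invertible derivative. If $Rv=\lambda v$, then $\langle v,G(R)v\rangle=\lambda^2\langle v,\rho v\rangle$. This gives change of measure, and also the bound (A.1) for $2\log R$. The continuation argument above, starting from $G(I)=\rho$, gives existence and continuity. Finally, $2\log R=\mathcal L_0$ forces $[\rho,R]=0$ and hence $[\rho,\sigma]=0$. $\square$

### A.2. Proof of Theorems 2.6 and 2.2

Let $\mathcal L$ be a likelihood rule of radius $r$. For a pair $(\rho,\sigma)$, write

$$
L=\mathcal L(\sigma|\rho)=\sum_l lE_l,\qquad \tilde\sigma=e^{-L/2}\sigma e^{-L/2},
$$

where the $E_l$ are the spectral projections. Change of measure gives $\operatorname{Tr}\sigma E_l=e^l\operatorname{Tr}\rho E_l$. Hence (A.1) holds, so that $w(L)\le\delta(\rho,\sigma)$ and $\mathcal L(\rho|\rho)=0$.

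We compare each pair with a qubit whose likelihood ratio has a matching spectral gap. The device resembles the derivation of Gibbs states from complete passivity [14].

**Lemma A.1.** *The map $\sigma\mapsto L^\circ$ is a homeomorphism of $B_\rho(r)$ onto an open set of traceless Hermitian matrices. Moreover, $E_l\tilde\sigma E_l=E_l\rho E_l$ for every $l$.*

*Proof.* Since $\operatorname{Tr}\rho\,e^L=1$, the matrix $L^\circ$ determines $L$. So the map is a continuous injection between real manifolds of dimension $D^2-1$. Invariance of domain proves the first assertion.

Let $v$ be any unit vector in the range of $E_l$. By the first assertion, for small $\varepsilon>0$ there are states $\sigma_\varepsilon\to\sigma$ with

$$
\mathcal L(\sigma_\varepsilon|\rho)=L+\varepsilon|v\rangle\langle v|+c_\varepsilon I,\qquad c_\varepsilon\to0.
$$

For small $\varepsilon$, $|v\rangle\langle v|$ is a spectral projection of this matrix. Hence $\langle v,\sigma_\varepsilon v\rangle=e^{l+\varepsilon+c_\varepsilon}\langle v,\rho v\rangle$. Letting $\varepsilon\to0$ and polarising proves the second assertion. $\square$

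Take two pairs $(\rho,\sigma)$ and $(\rho',\sigma')$, each at distance less than $r/2$. Write $L'=\sum_m mF_m$ for the second ratio. Suppose that $l+m=l'+m'$. By additivity, $E_l\otimes F_m$ and $E_{l'}\otimes F_{m'}$ lie under the same spectral projection of the ratio of the product pair. Lemma A.1 for the product gives

$$
E_l\tilde\sigma E_{l'}\otimes F_m\tilde\sigma'F_{m'}=E_l\rho E_{l'}\otimes F_m\rho'F_{m'}. \tag{A.2}
$$

*Step 1: qubits.* Let $(\rho,\sigma)$ be a qubit pair at distance less than $r/2$. Suppose that $L$ has eigenvalues $l_+>l_-$, with unit eigenvectors $f_\pm$. Applying (A.2) to two copies of the pair gives

$$
|\langle f_+,\tilde\sigma f_-\rangle|=|\langle f_+,\rho f_-\rangle|. \tag{A.3}
$$

The diagonal entries of $\tilde\sigma$ and $\rho$ agree by Lemma A.1. So $\sigma=N\rho N^*$, where $N=e^{L/2}V$ and $V$ is a unitary commuting with $L$. If $L$ is scalar, Lemma A.1 gives the same conclusion with $V=I$. In both cases,

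$$
\delta(\rho,\sigma)\le\delta(\rho,I)+\delta(I,NN^*)+\delta(NN^*,N\rho N^*)=w(L)+2\delta(\rho,I). \tag{A.4}
$$

Call the pair a *probe of gap $g$* if $l_+-l_-=g>0$ and $\langle f_+,\rho f_-\rangle\ne0$. Its *phase* is

$$
\chi=\langle f_+,\tilde\sigma f_-\rangle/\langle f_+,\rho f_-\rangle.
$$

By (A.3), $|\chi|=1$.

*Step 2: existence of probes.* Fix $g_0,\varepsilon>0$ with $g_0+2\varepsilon<r/2$, and a diagonal qubit state $\rho$ with $\delta(\rho,I)=\varepsilon$. Consider the set of $g\in[0,g_0]$ for which some $\sigma_g\in B_\rho(r/2)$ has $\mathcal L(\sigma_g|\rho)^\circ=gP_1/2$.

This set contains $0$ and is relatively open by Lemma A.1. It is closed because (A.4) confines $\sigma_g$ to the compact ball of radius $g_0+2\varepsilon$. It is therefore all of $[0,g_0]$, and $\sigma_g$ is continuous in $g$ by Lemma A.1.

The matrix $\rho$ has a nonzero off-diagonal entry in the eigenbasis of $P_1$. So for $g>0$, the pair $(\rho,\sigma_g)$ is a probe of gap $g$, at distance at most $g+2\varepsilon$. Its phase is continuous in $g$.

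*Step 3: the phase is universal.* Let $(\rho,\sigma)$ be any pair, in any dimension, at distance less than $r/2$. Let $l>l'$ be eigenvalues of $L$. Then $l-l'<r/2$, so a probe of gap $l-l'$ exists; let $\chi$ be its phase. Apply (A.2), with $m$ the lower and $m'$ the upper eigenvalue of the probe. We obtain $\bar\chi\,E_l\tilde\sigma E_{l'}=E_l\rho E_{l'}$, that is,

$$
E_l\tilde\sigma E_{l'}=\chi\,E_l\rho E_{l'}. \tag{A.5}
$$

Taking $(\rho,\sigma)$ to be another probe shows that the phase depends only on the gap. By Step 2, it defines a continuous function $\chi(g)$ on $(0,r/2)$.

*Step 4: the phase is a character.* Let $g,g'>0$ with $g+g'<r/2$. By Step 2, there are probes of gaps $g$ and $g'$ whose distances sum to less than $r/2$. Apply (A.5) to their tensor product and its two extreme eigenvalues. This gives

$$
\chi(g+g')=\chi(g)\chi(g').
$$

Write $\chi=e^{\mathrm i\psi}$ with $\psi$ continuous. Then $\psi(g+g')-\psi(g)-\psi(g')$ is a constant multiple of $2\pi$, which we may absorb into $\psi$. Cauchy's equation gives $\chi(g)=e^{\mathrm itg}$ for a unique real $t$.

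Lemma A.1, (A.5) and its adjoint now say that $\tilde\sigma=e^{\mathrm itL}\rho\,e^{-\mathrm itL}$. Thus (1.3) holds whenever $\delta(\rho,\sigma)<r/2$. Proposition 2.5(c), applied with radius $r/2$, gives $|t|\le2\pi/r$. Part (a) then gives $\mathcal L=\mathcal L_t$ on these pairs.

If $\mathcal L$ is analytic in $\sigma$, equation (1.3) extends to the connected set $B_\rho(r)$. Parts (c) and (a) give $|t|\le\pi/r$ and $\mathcal L=\mathcal L_t$ everywhere. The converse is part (b). This proves Theorem 2.6, and Theorem 2.2 follows on taking $r=\infty$. $\square$

*Verification of Remark 2.4.* Exactness is equivalent to $E_l\tilde\sigma E_l=E_l\rho E_l$ for all $l$, so necessity is clear. Conversely, exactness of the products gives (A.2). The rule $\mathcal L_0$ has probes of every gap, all of phase $1$. These probes give $E_l\tilde\sigma E_{l'}=E_l\rho E_{l'}$ for $l\ne l'$, and the choice $\sigma'=\rho'$ gives it for $l=l'$. Hence $\tilde\sigma=\rho$. $\square$

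### A.3. Proof of Theorem 2.8 and Example 2.9

Let $\mathsf T=\mathbb C\langle x,y\rangle$ be the free associative algebra. Write $a\equiv b$ if $a-b$ is a sum of commutators, degree by degree in the case of series. Equivalently, the coefficients of $a-b$ sum to zero over each rotation class of words.

We use three standard facts; see [15] for the first two.

1. A polynomial is a Lie polynomial if and only if it is primitive for the coproduct in which $x$ and $y$ are primitive (Friedrichs' criterion).
2. $\mathsf T=\bigoplus_{k\geq0}\mathsf T^{(k)}$, where $\mathsf T^{(k)}$ is spanned by the $k$th powers of Lie polynomials. Each summand is graded and is stable under brackets with Lie polynomials.
3. Evaluations on Hermitian matrices of all sizes separate the elements of $\mathsf T$, and pairs of such evaluations separate those of $\mathsf T\otimes\mathsf T$. Their traces separate the classes modulo $\equiv$.

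For the trace statement, first extend the polynomial identity from Hermitian to complex matrices. Given a word $c_1\cdots c_n$, let each letter act as the sum of the matrix units $|j\rangle\langle j+1|$ over the positions $j$ where it occurs, with indices modulo $n$. A word of length $n$ then has nonzero trace exactly when it is a rotation of $c_1\cdots c_n$.

**Lemma A.2.** *Let $v\ne0$ be linear in $x,y$, and let $W$ be a homogeneous Lie polynomial of degree $n\ge2$. If $v^kW\equiv0$ for every $k$, then $W=[v,a]$ for a Lie polynomial $a$ of degree $n-1$.*

*Proof.* Complete $v$ to a basis $v,u$ of the linear polynomials. Modulo $[v,\mathsf T]$, an initial letter $v$ of a word can be moved to its end. So $W$ is congruent modulo $[v,\mathsf T]$ to a combination of $v^n$ and words $\omega$ that begin with $u$.

Fix $k>n$. The words $v^k\omega$ lie in distinct rotation classes, because $\omega$ is recovered by reading $n$ letters after the unique longest cyclic run of $v$. None of them is a rotation of $v^{k+n}$. Since $v^k[v,\mathsf T]\equiv0$, all the coefficients vanish, and $W\in[v,\mathsf T]$. Projecting onto $\mathsf T^{(1)}$ by fact 2 finishes the proof. $\square$

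A relation $[x,a]+[y,b]=0$ defines what is called a special derivation, and there are many of these; see [16]. The next lemma shows that three directions leave no room for them.

**Lemma A.3.** *Let $v_1,v_2,v_3$ be pairwise linearly independent linear polynomials. Suppose that $W=[v_j,a_j]$ for $j=1,2,3$, where the $a_j$ are homogeneous Lie polynomials of the same degree, at least two. Then $W=0$.*

*Proof.* After rescaling and changing generators, we may take $v_1=x$, $v_2=y$ and $v_3=x+y$. With $a=a_3$, we have

$$
[x,a]+[y,a-a_2]=0,\qquad [x,a-a_1]+[y,a]=0.
$$

Write $a(\omega)$ for the coefficient of a word $\omega$. The first relation says that

$$
f:=xa+y(a-a_2)=ax+(a-a_2)y.
$$

So the coefficients of $f$ are invariant under rotation. For any words $\alpha,\beta$, it follows that

$$
a(\alpha x\beta)=f(x\alpha x\beta)=f(x\beta x\alpha)=a(\beta x\alpha).
$$

The second relation gives the same identity with $y$ in place of $x$. Thus $a(\alpha c\beta)=a(\beta c\alpha)$ for both letters $c$.

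Taking $\alpha$ empty shows that the coefficients of $a$ are invariant under rotation. Consequently $a(\alpha c\beta)=a(\alpha\beta c)$, so any letter can be moved to the end. These moves generate all permutations, and the coefficient of a word therefore depends only on its numbers of $x$'s and $y$'s. A Lie polynomial of degree at least two vanishes when $x$ and $y$ commute. Hence $a=0$ and $W=0$. $\square$

*Proof of Theorem 2.8.* In dimension one, (2.2) gives $\mathcal L(e^B|e^A)=B-A$. So $F$ has no constant term, and its linear part is $y-x$.

Apply two-copy additivity to $(A\oplus A',B\oplus B')$, and restrict to the block on which the first copy lies in the first summand and the second copy in the second. Each homogeneous part $F_n$ then satisfies

$$
F_n(A\otimes I+I\otimes A',\,B\otimes I+I\otimes B')=F_n(A,B)\otimes I+I\otimes F_n(A',B').
$$

By facts 3 and 1, $F$ is a Lie series. Since its values are Hermitian, $F_2=\mathrm it[x,y]$ for some real $t$.

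Let $F^t$ be the formal solution of $e^y=e^{zF^t}e^xe^{\bar zF^t}$. It is the Taylor series of $\mathcal L_t$. By the Baker–Campbell–Hausdorff formula, it is a Lie series beginning with $y-x+\mathrm it[x,y]$. Suppose that $F\ne F^t$, and let $W\neq0$ be the homogeneous part of $F-F^t$ of lowest degree. This degree is at least three.

Fix one of the three values of $s$. The Lie series

$$
P=\log(e^ye^{-sF}),\qquad Q=\log(e^xe^{(1-s)F})
$$

both have linear part $v_s=sx+(1-s)y$. By (2.2) and fact 3, $e^P\equiv e^Q$.

The span of all commutators is $[x,\mathsf T]+[y,\mathsf T]$, so it respects the decomposition in fact 2. Hence $P^k\equiv Q^k$ for every $k$; this separation of powers is also used in [1]. The same congruences hold for the series $P_t,Q_t$ formed from $F^t$, because $\mathcal L_t$ satisfies (2.2).

The lowest-order parts of $P-P_t$ and $Q-Q_t$ are $-sW$ and $(1-s)W$, respectively. Subtracting the congruences and taking the lowest degree, we obtain

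$$
-ks\,v_s^{k-1}W\equiv k(1-s)\,v_s^{k-1}W.
$$

Thus $v_s^{k-1}W\equiv0$ for every $k\ge1$. The three polynomials $v_s$ are pairwise linearly independent, so Lemmas A.2 and A.3 give $W=0$, a contradiction.

Therefore $\mathcal L$ satisfies (1.3) near $(I,I)$. Its domain is connected in each dimension, so by analyticity it satisfies (1.3) everywhere. Proposition 2.5 gives $|t|\le\pi/r$ and $\mathcal L=\mathcal L_t$. $\square$

*Verification of Example 2.9.* Along the flow,

$$
\frac{d}{d\tau}\operatorname{Tr}\rho X=\mathrm i\operatorname{Tr}e^p[p,q]=0,\qquad \frac{d}{d\tau}\operatorname{Tr}\sigma X^{-1}=-\mathrm i\operatorname{Tr}e^q[p,q]=0.
$$

These conservation laws give (2.2) for $s=0,1$. They also confine $X$ to a compact set of positive definite matrices. The solution therefore exists for all time and is analytic in $(\rho,\sigma)$.

Under tensor products, $p$, $q$ and $[p,q]$ are additive. So the tensor product of two solutions is a solution, which proves additivity.

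In the variables $\log X$, $A=\log\rho$ and $B=\log\sigma$, the vector field is a dimension-independent noncommutative power series beginning in degree two. Successive integration gives condition (ii) of Definition 2.7. The quadratic term of $\log X(1)$ is $\mathrm i[B,A]$, whereas that of $\mathcal L_0$ is zero. $\square$

### A.4. Proof of Theorem 3.1

Let $K\subset\mathbb C$ be the closed rhombus with vertices $0$, $1$ and $\frac12\pm\mathrm i$. For $\zeta\in K$, consider the equation

$$
e^{\zeta L}\rho\,e^{(1-\zeta)L}=\sigma \tag{A.6}
$$

in a complex matrix $L$. Let $p_j$ be the eigenvalues of $\rho$. In its eigenbasis, the derivative of the left-hand side at $L=0$ multiplies the $(j,k)$ entry by $\zeta p_k+(1-\zeta)p_j$. This number has positive real part.

By the holomorphic implicit function theorem and compactness of $K$, there are $\eta\in(0,\pi)$ and a neighbourhood $U\subset B_\rho(\eta)$ of $\rho$ with the following property. For $\sigma\in U$, equation (A.6) has a unique solution $L_\zeta$ of norm less than $\eta$, and this solution is holomorphic in $\zeta$ near $K$. By (A.1), $L_{1/2+\mathrm it}=\mathcal L_t(\sigma|\rho)$ for $|t|\le1$.

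Put $\rho_n=\rho^{\otimes n}$, $\sigma_n=\sigma^{\otimes n}$ and $\Lambda_\zeta=L_\zeta^{[n]}$. Then $\Lambda_\zeta$ solves (A.6) for $(\rho_n,\sigma_n)$. Let $\mathcal A$ be the algebra generated by the observables in the theorem. Let $\mathcal M$ be the minimal sufficient algebra, described by the result of [19] quoted in Section 3.1.

*Proof that $\mathcal M\subset\mathcal A$.* By the identity theorem, $\Lambda_\zeta\in\mathcal A$ for all $\zeta\in K$ and $\sigma\in\mathcal S$. At $\zeta=0$ we obtain $\rho_n^{-1}\sigma_n=e^{\Lambda_0}\in\mathcal A$. Hence

$$
\rho_n^{-1}e^{\zeta\Lambda_\zeta}\rho_n=\rho_n^{-1}\sigma_n\,e^{-(1-\zeta)\Lambda_\zeta}\in\mathcal A.
$$

For $\zeta=\frac12+\mathrm it$, the matrix $\Lambda_\zeta$ is Hermitian. It is a polynomial in $e^{\zeta\Lambda_\zeta}$, because $l\mapsto e^{\zeta l}$ is one-to-one on $\mathbb R$. So conjugation by $\rho_n^{-1}$ maps every generator of $\mathcal A$ into $\mathcal A$. Counting dimensions gives $\rho_n\mathcal A\rho_n^{-1}=\mathcal A$. Since $\mathcal A$ also contains every $e^{\Lambda_{1/2}/2}$, it contains $\mathcal M$.

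*Proof that $\mathcal A\subset\mathcal M$.* Because $\rho_n\mathcal M\rho_n^{-1}=\mathcal M$, the space $\mathcal M\rho_n$ is closed under adjoints and contains $\rho_n$ and $\sigma_n$. The map $L\mapsto e^{zL}\rho_ne^{\bar zL}$ sends the Hermitian part of $\mathcal M$ into the Hermitian part of $\mathcal M\rho_n$. These two real spaces have the same dimension.

The continuation argument of Section A.1 can therefore be carried out inside $\mathcal M$. It shows that $\Lambda_{1/2+\mathrm it}=\mathcal L_t(\sigma_n|\rho_n)\in\mathcal M$ for all sufficiently small $|t|$. The identity theorem extends the inclusion to $|t|\le1$. $\square$

### A.5. Proof of Theorem 3.2

(a) By Proposition 2.5, the function $\ell(h)=\mathcal L_t(\rho_{\theta_0+h}|\rho)$ is defined and $C^2$ near $h=0$. Differentiating (1.3), we find that $A_j=\partial_j\ell(0)$ satisfies

$$
\partial_j\rho_{\theta_0}=\tfrac12(A_j\rho+\rho A_j)+\mathrm it[A_j,\rho].
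$$

Thus $(1+2t\mathcal D)A_j=L_j$, so $A_j=L_{t,j}$. Taking the trace gives $\operatorname{Tr}\rho L_{t,j}=0$.

Write $\ell(h)=h^jL_{t,j}+Q(h)+o(\|h\|^2)$ with $Q$ quadratic. Expanding $\operatorname{Tr}\rho\,e^{\ell(h)}=1$ gives $\operatorname{Tr}\rho\,Q(h)=-\frac12J_{t,jk}h^jh^k$. Consequently

$$
P(n):=\sqrt n\,\ell(h/\sqrt n)-h^jL_{t,j}+\frac{1}{2\sqrt n}J_{t,jk}h^jh^k\,I
$$

satisfies $P(n)\to0$ and $\sqrt n\operatorname{Tr}\rho P(n)\to0$. By [20, Lemma 2.6], these two conditions imply $n^{-1/2}P(n)^{[n]}=o(X^{(n)},\rho^{\otimes n})$. This is the claimed remainder.

(b) The linear polynomials $1+2t_a\xi$ are pairwise nonproportional. Hence the $m$ polynomials $\prod_{b\ne a}(1+2t_b\xi)$ form a basis of the real polynomials of degree less than $m$. Their values at $\xi=\mathcal D$ span the algebra $\mathbb R[\mathcal D]$.

Multiplying by the invertible element $\prod_b(1+2t_b\mathcal D)^{-1}$ of this algebra shows that the resolvents $(1+2t_a\mathcal D)^{-1}$ also span it. So the $L_{t_a,j}$ span $\sum_j\mathbb R[\mathcal D]L_j$, which is the minimal $\mathcal D$-invariant extension. $\square$
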